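# Distributed Nonparametric Regression with Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function is to be estimated from $m$ machines, each of which observes a white noise model and sends $b$ bits to a central machine. The known optimal protocols give different tasks to different machines. We ask what is possible when all machines use the same encoder, or when only $k$ encoders are available. We show that the total budget $mb$ in the minimax rate is then replaced by $m\log(1+k2^b/m)$. Our bounds match up to constants, except in one narrow window where they differ by less than a logarithm. A new regime appears, in which the risk is exponential in $b$ and neither more data nor more machines can reduce it. A random seed common to all machines removes this barrier: identical one-bit machines become consistent, at the rate $1/\log m$ up to iterated logarithms, for every smoothness $\alpha\ge1$.

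## 1. Introduction

When communication is scarce, a distributed estimator has to divide the work among its machines. In this paper we study how much that division is worth. We use the model of Zhu and Lafferty (2018), in which machine $j$ observes
$$dY_j(t)=f(t)\,dt+n^{-1/2}\,dW_j(t),\qquad 0\le t\le 1,\quad j=1,\dots,m,$$
and sends $b$ bits to a central machine. For $f$ in a Sobolev ball of order $\alpha$, they found the minimax risk to be
$$(mb)^{-2\alpha}+(mnb)^{-\frac{\alpha}{\alpha+1}}+(mn)^{-\frac{2\alpha}{2\alpha+1}} \tag{1.1}$$
up to logarithmic factors. The three terms describe their insufficient, intermediate and sufficient regimes. Szabó and van Zanten (2020) obtained such rates independently, and Cai and Wei (2022) removed the logarithms.

All of these protocols rely on each machine knowing its index. In the protocol of Zhu and Lafferty, the index selects the Fourier coefficients to be sent, and each machine shares its own seed with the center. Interchangeable sensors and anonymous respondents have neither resource. They all run one program, and any description of what a machine chose to measure must fit within its $b$ bits.

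Identical encoders have been studied in finite-dimensional problems. Tsitsiklis (1988) showed that a bounded number of distinct quantizers is asymptotically optimal for testing finitely many hypotheses. Acharya and Sun (2019) showed that identical encoders without shared randomness need about $\log_2 d$ bits to learn a distribution on $d$ symbols. The closest work we know is that of Zhang et al. (2018), who show that identifiability fails once the dimension exceeds the number of free cell probabilities. These results do not give the nonparametric risk. Nor do they say whether a message barely long enough for identifiability can also be efficient.

Our main result is that, with $k$ distinct encoders, the rate becomes
$$\Big(m\log\big(1+k2^b/m\big)\Big)^{-2\alpha}+(mnb)^{-\frac{\alpha}{\alpha+1}}+(mn)^{-\frac{2\alpha}{2\alpha+1}}. \tag{1.2}$$
The lower bound holds for all parameters. The upper bound matches it up to constants unless $m$ and $k2^b$ are both $n^{1/(2\alpha+1)+o(1)}$. In that window we lose at most a factor $(\log n)^{\alpha/(\alpha+1)}$. Taking $k=m$ gives (1.1). For identical machines, $k=1$, the picture outside the window is as follows.

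- There is a new *saturated regime*, $2^b\lesssim \min\{m,(mnb)^{1/(2\alpha+2)}\}$, in which the risk is of order $2^{-2\alpha b}$. For an ellipsoid of radius $c$, its limit as $m\to\infty$ is exactly $c^2\,2^{-2\alpha b}$, for every $n$.
- In the *insufficient regime* with $2^b\ge 2m$, the risk is of order $(m(b-\log_2m))^{-2\alpha}$. Each machine loses the length of an address.
- In the *intermediate* and *sufficient regimes* there is a sharp threshold. If $m\ge n^{(1+\epsilon)/(2\alpha+1)}$, identical machines attain (1.1) if and only if
$$b\ \ge\ \frac{\log_2(mn\log mn)}{2\alpha+2}-O(1).$$
At this threshold a message is only long enough to name one of the relevant coefficients, and yet all $b$ bits count in the rate.

We also show that saturation depends on the absence of shared randomness. Suppose that one random yes-or-no question is put to all machines, so that the center learns only the number of affirmative answers. This single count suffices to estimate the whole function consistently. For fixed $n$ and every $\alpha\geq1$, the minimax risk is $(\log m)^{-1+o(1)}$.

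Section 2 defines the problem. Section 3 gives the lower bounds and Section 4 the protocols. Section 5 treats the common seed, and Section 6 lists open questions. The lemmas are proved in the appendix.

## 2. Problem formulation

We work with the sequence form of the model. Machine $j$ observes independent variables $X_{ij}\sim N(\theta_i,1/n)$, $i\ge1$, where $n\ge1$ and
$$\theta\in\Theta=\Big\{\theta:\sum_{i\ge1}i^{2\alpha}\theta_i^2\le c^2\Big\},\qquad \alpha,c>0.$$

An *encoder* is a Markov kernel from $\mathbb R^\infty$ to $\{1,\dots,2^b\}$, where $b\ge1$ is an integer. A protocol with $k\le m$ encoders assigns one of them to each machine in advance. The machines apply their encoders with independent private randomness, and the center forms an estimate from the messages $\Pi_1,\dots,\Pi_m$. The minimax risk over such protocols is
$$R_k=R_k(n,m,b)=\inf\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta(\Pi_1,\dots,\Pi_m)-\theta\|^2 .$$

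Logarithms are natural unless marked, and implied constants depend only on $\alpha$ and $c$ unless stated otherwise. We write
$$B=m\log\Big(1+\frac{k2^b}{m}\Big),\qquad \nu=n^{\frac1{2\alpha+1}},\qquad \beta=\min\Big\{b,\ \log\Big(2+\frac{k2^b}{\nu}\Big)\Big\}.$$
Here $\nu$ is the effective dimension for a single machine. We have $B\ge1$ and
$$\min\{m,k2^b\}\log2\ \le\ B\ \le\ \min\big\{k2^b,\ 2mb,\ 2m\log(k2^b/B)\big\}. \tag{2.1}$$
The last bound follows from $\log(1+x)\le x/\sqrt{1+x}$ with $x=k2^b/m$.

## 3. Lower bounds for a limited number of encoders

**Theorem 3.1.** *For all $n,m,b$ and $k\le m$,*
$$R_k\ \ge\ c^2\big(k(2^b-1)+1\big)^{-2\alpha} \tag{3.1}$$
*and*
$$R_k\ \gtrsim\ B^{-2\alpha}+(mnb)^{-\frac{\alpha}{\alpha+1}}+(mn)^{-\frac{2\alpha}{2\alpha+1}} . \tag{3.2}$$

*Remark 3.1.* Counting bits does not explain (3.1). For large $m$, the histogram of the messages can hold about $k2^b\log m$ bits, which is unbounded. The obstruction is the continuity of the message probabilities in $\theta$.

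*Remark 3.2.* The right side of (3.1) is the exact limit of $R_k$ as $m\to\infty$ with $n,b,k$ fixed. To see this, give each encoder $2^b-1$ of the first $d=k(2^b-1)$ coordinates. A machine picks one of its coordinates $i$ at random, names it if $X_{ij}>0$, and otherwise sends the spare symbol. The frequencies estimate $\Phi(\sqrt n\,\theta_i)/(2^b-1)$, and hence $\theta_1,\dots,\theta_d$, uniformly consistently over $\Theta$. The remaining coordinates contribute at most $c^2(d+1)^{-2\alpha}$.

### 3.1 Proof of the lower bounds

**1. The topological bound.** We use the Borsuk–Ulam theorem as in the theory of nonlinear widths (DeVore et al., 1989). Let $d=k(2^b-1)$. The sphere of radius $r=c(d+1)^{-\alpha}$ in the first $d+1$ coordinates lies in $\Theta$. The $d$ free message probabilities define a continuous map from this sphere to $\mathbb R^d$, so they agree at some pair $\pm\theta$. The messages then have the same joint law under $\theta$ and $-\theta$. Since
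$$\tfrac12\|\hat\theta-\theta\|^2+\tfrac12\|\hat\theta+\theta\|^2\ge r^2,$$
we obtain (3.1). If $k2^b\le m$, this also gives $R_k\gtrsim B^{-2\alpha}$ by (2.1).

**2. The counting bound.** The counts of the $k2^b$ encoder–message pairs form a sufficient statistic. It takes at most $\binom{m+k2^b}{m}\le e^H$ values, where
$$H=B+k2^b\log\big(1+m/(k2^b)\big). \tag{3.3}$$
Let $\ell=\lceil H/\log2\rceil+1$, and take the uniform prior on the ball of radius $r=c\ell^{-\alpha}$ in the first $\ell$ coordinates. The posterior mean takes at most $e^H$ values. Balls of radius $r/2$ around these values have total prior mass at most $e^H2^{-\ell}\le1/2$. The Bayes risk is therefore at least $r^2/8\gtrsim H^{-2\alpha}$. If $k2^b>m$, then $H\le B+m\le3B$, so again $R_k\gtrsim B^{-2\alpha}$.

**3. The remaining terms.** These appear already in (1.1). For completeness we give the Fisher information argument of Barnes et al. (2020). Let $\theta_1,\dots,\theta_\ell$ be independent with the cosine-squared density on $[-c\ell^{-\alpha-1/2},c\ell^{-\alpha-1/2}]$, and set the other coordinates to zero.

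Let $Z\in\mathbb R^\ell$ be the standardized noise of one machine and $\Pi$ its message. For fixed $\theta$, Jensen's inequality gives
$$e^{\langle v,\mathbb E[Z\mid\Pi=y]\rangle}\le e^{\|v\|^2/2}/\mathbb P(\Pi=y)\quad\text{for all }v.$$
Hence $\|\mathbb E[Z\mid \Pi=y]\|^2\le2\log(1/\mathbb P(\Pi=y))$. The Fisher information of $\Pi$ thus has trace $n\mathbb E\|\mathbb E[Z\mid\Pi]\|^2\le n\min\{2b,\ell\}$. The van Trees inequality gives
$$R_k\ge\frac{\ell^2}{mn\min\{2b,\ell\}+\pi^2\ell^{2\alpha+2}/c^2}.$$
The choices $\ell=\lceil(mnb)^{1/(2\alpha+2)}\rceil$ and $\ell=\lceil(mn)^{1/(2\alpha+1)}\rceil$ finish the proof. ∎

## 4. Achievability

**Theorem 4.1.** *For all $n,m,b$ and $k\le m$,*
$$R_k\ \lesssim\ B^{-2\alpha}+(mn\beta)^{-\frac{\alpha}{\alpha+1}}+(mn)^{-\frac{2\alpha}{2\alpha+1}} .$$

This differs from (3.2) only in having $\beta$ in place of $b$.

**Corollary 4.2.** *Fix $\epsilon\in(0,1)$, and allow constants to depend on $\epsilon$.*

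1. *Unless both $m$ and $k2^b$ lie in $[\nu^{1-\epsilon},\nu^{1+\epsilon}]$, the risk $R_k$ has the order (1.2). In that window it exceeds (1.2) by at most a factor of order $(\log 2n)^{\alpha/(\alpha+1)}$.*
2. *If $m\ge\nu^{1+\epsilon}$, then*
$$R_k\asymp(k2^b)^{-2\alpha}+(mnb)^{-\frac{\alpha}{\alpha+1}}+(mn)^{-\frac{2\alpha}{2\alpha+1}} .$$

In the setting of part 2, write the unrestricted risk as $\ell^{-2\alpha}$. The number of distinct encoders needed to attain its order is then $\lceil\ell/2^b\rceil$, up to constants.

### 4.1 High-level idea

A machine can make up an identity by drawing a random label and including it in its message. Some labels will be missed and others repeated, so no label should be responsible for a particular coefficient. Our first encoder attaches to each label a few periodic functions of random projections, an idea from Rahimi and Recht (2007) and Boufounos (2012). Periodicity avoids spending bits on the large range of the low frequencies. The projections come from a short list fixed in advance, in the spirit of Newman (1991).

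Near the threshold, the label takes up almost the whole message, and this encoder wastes a factor $b$ of information. Our second encoder makes the address itself informative. The machine scans $G$ coordinates and names the first unusually large one, which carries Fisher information of order $n\log G$. Hadar and Shayevitz (2019) use this device to estimate correlations. In our problem a single large coefficient can mask all the coordinates scanned after it. We protect against this by measuring in two bases and decoding robustly.

### 4.2 Algorithm

By discarding at most half of the encoders and half of the machines, we may assume that $k$ is a power of two dividing $m$. This changes $B$ and $\beta$ by constant factors. Each encoder is used by $m/k$ machines.

**The cosine encoder** has integer parameters $\ell,p,L$ and estimates $\theta_1,\dots,\theta_p$. Put $\omega^2=\min\{n,p\ell^{2\alpha}\}$. Each encoder owns $2^{b-L}$ labels. A label $a$ comes with orthonormal vectors $w_{a1},\dots,w_{aL}\in\mathbb R^p$, numbers $r_{al}\in[0,1]$ and phases $\phi_{al}$, all fixed in advance.

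1. A machine draws a uniform label $a$ from its encoder's list and sends it in $b-L$ bits.
2. With $X$ denoting its first $p$ observations, it sends $L$ independently randomized signs with means $\cos(\omega r_{al}\langle w_{al},X\rangle+\phi_{al})$, $l\le L$.
3. Given the labels, all signs are independent, with means
$$f_{al}(\theta)=e^{-\omega^2r_{al}^2/(2n)}\cos(\omega r_{al}\langle w_{al},\theta\rangle+\phi_{al}).$$
The center fits these means by least squares over a finite net.

**The threshold encoder** has parameters $p,\ell,G$, where $G\le\ell$ are powers of two. It estimates $\mu=\sqrt n\,(\theta_{p+1},\dots,\theta_{p+\ell})$. By the theorem of Kashin (1977), there are an absolute constant $\gamma>0$ and, for each $\ell$, an orthogonal matrix $O$ such that
$$\|x\|_1+\|Ox\|_1\ge\gamma\sqrt\ell\,\|x\|\qquad\text{for all }x\in\mathbb R^\ell. \tag{4.1}$$
Write $Ux=(x,Ox)$, and split each half of the $2\ell$ entries into groups of size $G$. Distribute the groups evenly among the encoders, or the encoders evenly among the groups if $k>2\ell/G$. Define $t\ge1$ by $\Phi(1/t-t)=1/(2G)$.

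1. A machine applies $U$ to its $N(\mu,I)$ observation and picks one of its encoder's groups uniformly.
2. It sends the group and the first position in it whose entry exceeds $t$, or the group and "none". This takes at most $\max\{2G,4\ell/k\}$ symbols.
3. For each entry $i$, the center considers the $N_i$ machines that picked its group and did not stop before $i$. Let $\hat q_i$ be the fraction of them that stopped at $i$, with $0/0=0$. Choose $\hat y_i\in[-1/t,1/t]$ to minimize $|\Phi(\hat y_i-t)-\hat q_i|$.
4. The estimate $\hat\mu$ minimizes $\|(\hat y-Ux)_{J^c}\|$ jointly over $x\in\mathbb R^\ell$ and sets $J$ of at most $\gamma^2\ell/16$ entries.

To combine the two encoders, each machine tosses a fair coin, reports the outcome, and runs the selected encoder with the other $b-1$ bits. We then say that each is run with *half participation*.

### 4.3 Analysis

The following lemmas hold uniformly over $\Theta$ for every sufficiently large integer $A=A(\alpha,c)$.

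**Lemma 4.1.** *Suppose that*
$$1\le L\le\min\{b,p\},\qquad p\le A\ell,\qquad k2^b\ge A\ell e^{9L},\qquad mL\min\{1,n\ell^{-2\alpha}/p\}\ge A\ell .$$
*Then the cosine encoder can be chosen to estimate $(\theta_1,\dots,\theta_p)$ with risk $O(\ell^{-2\alpha})$. If $L=1$, this also holds with half participation.*

**Lemma 4.2.** *Suppose that $\max\{2G,4\ell/k\}\le2^b$ and $G\log(2G)\,np^{-2\alpha}\le\ell/A$. With half participation, the threshold encoder estimates $(\theta_{p+1},\dots,\theta_{p+\ell})$ with risk $O\big(\ell^2/(mn\log 2G)\big)$.*

*Proof of Theorem 4.1.* Let $\ell_*=\min\{B,(mn\beta)^{1/(2\alpha+2)},(mn)^{1/(2\alpha+1)}\}$, and let $A'$ be a constant much larger than $A$. If $\ell_*<A'$, the zero estimator suffices. Otherwise let $\ell$ be the largest power of two not exceeding $\ell_*/A'$. Then
$$k2^b\ge B\ge A'\ell,\qquad mn\beta\ge A'\ell^{2\alpha+2},\qquad mn\ge A'\ell^{2\alpha+1}. \tag{4.2}$$
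It is enough to estimate at least the first $\ell$ coordinates with risk $O(\ell^{-2\alpha})$, since the rest contribute at most $c^2\ell^{-2\alpha}$. Put $\lambda=\log(k2^b/\ell)\ge\log A'$. By (2.1), both $\lambda$ and $b$ are at least $B/(2m)$.

*Case 1: $\lambda\ge\beta/2$.* Use the cosine encoder with $p=A\ell$ and $L=\min\{b,p,\lfloor\lambda/18\rfloor\}$. We have $k2^b/\ell=e^\lambda\ge\sqrt{A'}e^{9L}$. The last hypothesis of Lemma 4.1 asks that
$$mL\ge A\ell\qquad\text{and}\qquad mnL\ge A^2\ell^{2\alpha+2}.$$
If $L=p$, both hold by (4.2). Otherwise $L\ge\max\{B/m,\beta\}/72$, and both again follow from (4.2).

*Case 2: $\lambda<\beta/2$.* Now $\beta>2\log A'$ is large. Hence $k2^b/\nu\ge e^\beta-2\ge e^{3\beta/4}$, which gives $\ell/\nu\ge e^{\beta/4}$. In particular,
$$\ell\ge e^{\beta/4},\qquad n\le e^{-\beta/4}\ell^{2\alpha+1}.$$
Combine the two encoders, with $p=\lceil\ell/\beta\rceil$, $L=1$ and $G=2^{\lfloor\beta/8\rfloor}$. The conditions on message length hold with $b-1$ bits, because $\beta\le b$ and $k2^b\ge A'\ell$. For Lemma 4.1, note that
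$$n\ell^{-2\alpha}/p\le\beta e^{-\beta/4}\le1,\qquad mn\ell^{-2\alpha}/p\ge A'\ell/2 .$$
For Lemma 4.2, note that
$$G\log(2G)\,np^{-2\alpha}\le\beta^{2\alpha+1}2^{\beta/8}e^{-\beta/4}\ell\le\ell/A .$$
The total risk is $O(\ell^{-2\alpha}+\ell^2/(mn\beta))=O(\ell^{-2\alpha})$. ∎

*Proof of Corollary 4.2.* The two bounds match in each of the following cases.

(a) If $k2^b\ge\nu^{1+\epsilon'}$ for a fixed $\epsilon'>0$, then $\beta\gtrsim b$.

(b) Suppose that $B\le2\nu$, which includes the case $k2^b\le\nu$. Put $x=B/(2\nu)\le 1$. By concavity, $\log(2+k2^b/\nu)\ge x\log(1+k2^b/B)$. Thus (2.1) gives $m\beta\ge xB/2$, and so $mn\beta\ge\nu^{2\alpha}B^2/4\gtrsim B^{2\alpha+2}$. The term involving $\beta$ is then $O(B^{-2\alpha})$.

(c) Suppose that $m\ge\nu^{1+\epsilon}$. Either (a) applies with $\epsilon'=\epsilon/(2\alpha+2)$, or $mn\ge(k2^b)^{2\alpha+2}\ge B^{2\alpha+2}$ and we conclude as in (b).

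(d) If $m\le\nu^{1-\epsilon}$ and $B>2\nu$, then $b\ge\nu^\epsilon$ by (2.1), so $\beta\gtrsim b$.

Inside the window, $b\lesssim\log2n$ and $\beta\gtrsim1$. This proves part 1.

For part 2, it remains to check that $B\gtrsim\min\{k2^b,(mnb)^{1/(2\alpha+2)}\}$. If $2^b\ge m^2$, then $B\gtrsim mb\ge(mnb)^{1/(2\alpha+2)}$. Otherwise $b\lesssim\log m$, so $(mnb)^{1/(2\alpha+2)}\lesssim m$ and (2.1) applies. ∎

## 5. A common random seed

Now let the encoders and the estimator depend on one random seed that is independent of the data. All machines see the same seed, so it cannot serve as an identity. Steps 2 and 3 of Section 3.1 bound Bayes risks, and they remain valid conditionally on the seed. Since $H\lesssim B\log2m$ in (3.3), a seed can improve (1.2) by at most a factor of order $(\log 2m)^{2\alpha}$.

The topological bound does not survive. Let $R^{\rm seed}(m)$ be the minimax risk with a common seed when $k=b=1$ and $n$ is fixed. Without the seed, this risk would be at least $c^24^{-\alpha}$ for all $m$.

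**Theorem 5.1.** *Let $\alpha\ge1$ and fix $n$. For all sufficiently large $m$,*
$$\frac{1}{\log m\,(\log\log m)^{2\alpha}}\ \lesssim\ R^{\rm seed}(m)\ \lesssim\ \frac{(\log\log m)^6}{\log m}.$$

*Remark 5.1.* The counting bound $(\log m)^{-2\alpha}$ is therefore not attained, and extra smoothness does not improve the exponent. The probability of an affirmative answer must move smoothly between the values that encode different functions. The risk is governed by the chance that $\theta$ falls in such a transition.

### 5.1 Proof of the lower bound

**Lemma 5.1.** *Let $D$ be a sufficiently large integer, let $\ell=\lceil40\log D\rceil$, and let $\xi$ be uniform on the unit sphere of $\mathbb R^\ell$. Let $P$ be a polynomial of degree at most $D$ with $|P|\le2$ on the sphere. Suppose that $\psi:\mathbb R\to\mathbb R^\ell$ is constant on each bin $[i\tau,(i+1)\tau)$, $i\in\mathbb Z$, where $\tau=e^{-2D}$. Then*
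$$\mathbb P\big(\|\psi(P(\xi))-\xi\|>1/4\big)\ge\frac1{100D}.$$

Take $D=\lceil\log m\rceil$ and the prior $\theta=c\ell^{-\alpha}\xi$, and condition on the seed. Put $a=c\sqrt n\,\ell^{-\alpha}$. For some function $g$ with values in $[0,1]$, a machine answers yes with probability
$$\mathbb E\,g(Z+a\xi)=\sum_{u\ge0}\frac{a^u}{u!}\,\mathbb E\big[g(Z)\,\mathrm{He}_u(\langle\xi,Z\rangle)\big].$$
Here the expectation is over $Z\sim N(0,I_\ell)$, and $\mathrm{He}_u$ is the $u$th Hermite polynomial. The $u$th term is a polynomial in $\xi$ of degree at most $u$, bounded by $a^u/\sqrt{u!}$. For large $m$, truncating at degree $D$ gives a polynomial $P$ with error at most $m^{-2}$.

The answers are therefore within total variation $2/m$ of answers generated from the bin of $P(\xi)$ alone. By Lemma 5.1, every estimator errs by more than $c\ell^{-\alpha}/4$ with probability at least $1/(100D)-2/m$. This gives the lower bound. ∎

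### 5.2 Proof of the upper bound

The ellipsoids are nested, so we may take $\alpha=1$. We pack binary digits of $\theta$ into one real number, smooth that number, and estimate it from the vote. Let $D=2^h$, with $h$ to be chosen.

**Digits.** For $0\le j<h$, the block $(\theta_i)_{2^j\le i<2^{j+1}}$ has norm at most $c2^{-j}$. Use the seed to rotate each block uniformly. Outside an event of probability $2/D$, every rotated coordinate $z$ of every block $j$ satisfies
$$|z|\le a_j:=2c\sqrt h\,2^{-3j/2}.$$
We condition on rotations with this property. For each coordinate put $x=z/(4a_j)+S\in[0,1]$, where the seed supplies an independent $S$ uniform on $[1/4,3/4]$.

Give the $r$th binary digit of $x$ the *level* $j+r$. List all digits of level at most $h$, in order of level, as $e_1,\dots,e_T$. The number of digits of level at most $v$ is
$$T_v=\sum_{j<v}2^j(v-j)\le2^{v+1},$$
so $T\le2D$. If these $T_v$ digits are decoded correctly, then whatever the later digits are, the squared error in $\theta$ is
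$$\lesssim\ \sum_{j<h}2^ja_j^2\,4^{-(v-j)_+}+4^{-h}\ \lesssim\ h^24^{-v}. \tag{5.1}$$

**Smoothing.** With $\operatorname{sinc}u=\sin u/u$, let $\kappa$ be the probability density proportional to
$$\prod_{v=1}^h\operatorname{sinc}(2^{-v}Dx)^{2^v}.$$
Products of this kind go back to Ingham (1934). The Fourier transform of $\kappa$ is supported in $[-hD,hD]$. The product is at least $5/6$ for $|x|\le1/D$, so its integral is at least $1/D$. Put $w_v=2^{14+v}/D$. Keeping only the $v$th factor gives
$$\int_{|x|>w_v}\kappa\ \le\ 2^{v+1}\int_{2^{14}}^\infty u^{-2^v}du\ \le\ 8^{-2^{v+1}}\ \le\ 8^{-T_v}.$$
Each digit is a periodic function $\lfloor2^rx\rfloor \bmod 2$ of its variable. Let $\tilde e_i$ be its convolution with $\kappa$, and set $F=\sum_{i\le T}8^{-i}\tilde e_i$.

**Decoding.** Suppose that the center has $\hat F$ with $|\hat F-F|<8^{-T}/7$. It chooses the binary string $\hat e$ for which $\sum_i8^{-i}\hat e_i$ is nearest to $\hat F$.

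Suppose also that, for every digit of level at most $v$, its variable is farther than $w_v$ from its jumps. The smoothing errors of the first $T_v$ digits then contribute at most $8^{-T_v}/7$, and so do those of the later digits. Thus
$$\Big|\hat F-\sum_i8^{-i}e_i\Big|<\tfrac37\,8^{-T_v}.$$
Strings that differ within the first $T_v$ places have values at least $\frac67 8^{-T_v}$ apart, so those places are decoded correctly.

By the uniformity of the shifts $S$, the condition on the jumps fails with probability
$$\lesssim\ w_v\sum_{j<v}2^j2^{v-j}\ \lesssim\ h4^v/D .$$
Summing (5.1) over the first incorrectly decoded level bounds the expected loss by a constant times
$$h^24^{-h}+\sum_{v=1}^h h^24^{-v}\cdot h4^v/D\ \lesssim\ h^4/D.$$

**The vote.** Put $\eta=8^{-T}/30$ and $N=10hD$. By Bernstein's inequality for band-limited functions, the $u$th derivative of $\tilde e_i$ is bounded by $(hD)^u$. Its Taylor polynomial of degree $N$ at zero is therefore within $\eta$ of it on $[0,1]$, and the absolute values of its coefficients sum to at most $e^{hD}$.

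For each variable $x$, a machine observes $\tilde x\sim N(x,\sigma^2)$ with $\sigma\lesssim D^{3/2}$. The statistic $\sigma^u\mathrm{He}_u(\tilde x/\sigma)$ is unbiased for $x^u$. For $u\le N$, its second moment is at most
$$\mathbb E|x+\sigma Z+\mathrm i\sigma Z'|^{2u}\le(CD^3N)^u,$$
where $Z,Z'$ are independent standard normals. Each machine can thus compute a statistic $g$ with $|\mathbb Eg-F|\le\eta$ and $\mathbb Eg^2\le V^2$, where $V$ is deterministic and $\log V\lesssim h^2D$.

The machine clips $g$ at $\pm V^2/\eta$, which moves its mean by at most $\eta$. It then sends a random sign whose mean is $\eta/V^2$ times the clipped value. Let $\hat F$ be the average sign multiplied by $V^2/\eta$. By Chebyshev's inequality, $|\hat F-F|\le3\eta<8^{-T}/7$ except with probability $V^4/(\eta^4m)$. This is at most $1/D$ once $\log m\ge C'h^2D$.

Finally, project the estimate onto $\Theta$, so that the exceptional events cost $O(1/D)$. Taking $D\asymp\log m/(\log\log m)^2$ gives the upper bound. ∎

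## 6. Discussion

We have not determined the exact order of $R_k$ in the window of Corollary 4.2, where the saturated, insufficient and intermediate regimes meet. There the signal has enough energy to mask every group of the threshold encoder unless the groups are short. We do not know whether all encoders share this weakness.

A second question is the rate with a common seed for fixed $b\ge2$. Theorem 5.1 gives consistency in that case too. However, the proof of Lemma 5.1 uses the ordering of the real line, and it does not cover a vector of message probabilities.

## References

Acharya, J. and Sun, Z. (2019). Communication complexity in locally private distribution estimation and heavy hitters. *ICML*.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Boufounos, P. T. (2012). Universal rate-efficient scalar quantization. *IEEE Trans. Inform. Theory* 58.

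Cai, T. T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Ann. Statist.* 50.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.

Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. *IEEE Trans. Inform. Theory* 65.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Newman, I. (1991). Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.

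Szabó, B. and van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Ann. Statist.* 48.

Tsitsiklis, J. N. (1988). Decentralized detection by a large number of sensors. *Math. Control Signals Systems* 1.

Zhang, J., Blum, R. S., Kaplan, L. M. and Lu, X. (2018). A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data. *IEEE Trans. Inform. Theory* 64.

Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.

## Appendix A. Proof of lemmas

### A.1 Proof of Lemma 4.1

We use the Chernoff bound in the form
$$\mathbb P(S\ge x)\le(e\,\mathbb ES/x)^{x/w}, \tag{A.1}$$
valid for a sum $S$ of independent variables with values in $[0,w]$. Set
$$\varepsilon=\ell^{-\alpha},\quad s=\omega^2\varepsilon^2/p\le1,\quad M=k2^{b-L},\quad\delta=e^{-8L},\quad h=\lceil\delta M\rceil .$$
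The hypotheses give $msL\ge A\ell$ and $p\le A\ell\le h\le2\delta M$.

In this proof $\theta$ denotes the first $p$ coordinates. Let $\mathcal N$ be a $\rho\varepsilon$-net of the corresponding projection of $\Theta$, where $\rho$ is an absolute constant fixed below. The ellipsoid has metric entropy $O(x^{-1/\alpha})$ at radius $x$ (Kolmogorov and Tikhomirov, 1959). We may thus take $\log|\mathcal N|\le C_0\ell$, with $C_0$ independent of $A$. Write
$$\Delta_a(u,v)=\sum_{l\le L}\big(f_{al}(u)-f_{al}(v)\big)^2 .$$

**Choice of the labels.** We claim that the labels can be chosen so that the following hold, for an absolute constant $\kappa>0$.

(i) For $u,v\in\mathcal N$ with $\|u-v\|\ge\varepsilon$, fewer than $h$ labels have $\Delta_a(u,v)<\kappa sL$.

(ii) For every set $I$ of $h$ labels and all $u,v\in\mathbb R^p$,
$$\sum_{a\in I}\Delta_a(u,v)\le200\,hL\omega^2\|u-v\|^2/p .$$

Draw all frames, numbers $r_{al}$ and phases independently and uniformly. For (i), fix $u,v$ and a label, and drop the label from the notation. Put $x_l=\omega\langle w_l,u-v\rangle/2$. Then
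$$|f_l(u)-f_l(v)|\ge2e^{-1/2}\,|\sin(r_lx_l)|\,|\sin\phi_l'|,$$
where the $\phi_l'$ are independent uniform phases given the frame and the $r_l$. We may represent $x_l=\omega\|u-v\|g_l/(2\|g\|)$ with $g\sim N(0,I_p)$.

For small $\eta>0$, call $l$ good if
$$|g_l|\ge\eta,\qquad|\sin(r_lx_l)|\ge\eta\min\{|x_l|,1\},\qquad|\sin\phi'_l|\ge\eta .$$
By successive conditioning, any $j$ given indices all fail to be good with probability at most $(C\eta)^j$. If $\|g\|\le\sqrt p/\eta$, each good index has $|f_l(u)-f_l(v)|\ge\eta^4\sqrt s/2$. With $\kappa=\eta^8/8$, it follows that
$$\mathbb P\big(\Delta_a(u,v)<\kappa sL\big)\le2^L(C\eta)^{L/2}+\big(\sqrt2\,e^{-1/(4\eta^2)}\big)^p\le\delta^2$$
for a small absolute $\eta$, since $p\ge L$. By (A.1), property (i) fails with probability at most $|\mathcal N|^2(e\delta)^h$. This is less than $1/2$ for large $A$.

For (ii), let $W_a$ be the matrix with rows $w_{al}$, so that $\Delta_a(u,v)\le\omega^2\|W_a(u-v)\|^2$. For a unit vector $x$, multiplying $\|W_ax\|^2$ by an independent $\chi^2_p$ variable gives a $\chi^2_L$ variable. Jensen's inequality then yields $\mathbb E\exp(p\|W_ax\|^2/4)\le2^{L/2}$. Consequently
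$$\mathbb P\Big(\sum_{a\in I}p\|W_ax\|^2>50hL\Big)\le2^{hL/2}e^{-12.5hL}.$$
There are at most $(eM/h)^h\le e^{9hL}$ sets $I$, and the sphere has a $1/2$-net of size at most $5^p\le5^h$. The union bound over both is at most $e^{-hL}<1/2$. Passing from the net to the sphere costs a factor 4, which gives (ii). We fix labels satisfying both properties.

**The error.** Let $u\in\mathcal N$ satisfy $\|u-\theta\|\le\rho\varepsilon$, and call $v\in\mathcal N$ far if $\|u-v\|\ge\varepsilon$. Let $f(\cdot)$ be the vector of means of all transmitted signs, given the labels drawn. Each label is drawn by at most $m/M$ machines in expectation.

Fix a far $v$. By (A.1), the probability that at least $m/8$ machines draw an exceptional label in (i) is at most $(16e\delta)^{m/8}\le e^{-mL/2}$. With half participation, at least $3m/8$ machines take part, except with probability $e^{-m/32}$. Outside these events,
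$$\|f(u)-f(v)\|^2\ge\kappa msL/4\qquad\text{for every far }v. \tag{A.2}$$

Choose $\rho$ so that $200\rho^2=\kappa/128$, and put $\tau=\kappa sL/128$. Let $I$ consist of the $h$ labels with the largest $\Delta_a(\theta,u)$. By (ii), these values sum to at most $h\tau$, and every other value is at most $\tau$.

The contribution to $\|f(\theta)-f(u)\|^2$ from machines with labels in $I$ has mean at most $2\delta m\tau$, and its summands lie in $[0,4L]$. By (A.1), it exceeds $m\tau$ with probability at most $(2e\delta)^{m\tau/(4L)}\le e^{-m\tau}$. Otherwise,
$$\|f(\theta)-f(u)\|^2\le2m\tau=\kappa msL/64. \tag{A.3}$$

Condition on labels satisfying (A.2) and (A.3). For least squares to prefer a far $v$ to $u$, the centered signs must have a component of at least $\|f(v)-f(u)\|/4$ in the direction $f(v)-f(u)$. By Hoeffding's inequality, this has probability at most $e^{-m\tau}$.

Since $msL\ge A\ell$ and $|\mathcal N|\le e^{C_0\ell}$, all the failure probabilities sum to at most $e^{-\ell}$ for large $A$. The term $e^{-m/32}$ is included here because it arises only when $L=1$. The risk is therefore at most $(1+\rho)^2\varepsilon^2+4c^2e^{-\ell}\lesssim\ell^{-2\alpha}$. ∎

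### A.2 Proof of Lemma 4.2

Gaussian tail bounds give $t^2\asymp\log2G$, and $\Phi'(y-t)\gtrsim t/G$ for $|y|\le1/t$. Put $y=U\mu$, and let $J_0$ be the union of the groups that contain an entry with $|y_i|>1/t$. For large $A$,
$$|J_0|\le Gt^2\|y\|^2\le2c^2Gt^2np^{-2\alpha}\le\gamma^2\ell/16 .$$

Fix $i\notin J_0$. A machine's entries in the group of $i$ are independent, and each exceeds $t$ with probability at most $1/(2G)$. A machine that picks this group therefore reaches $i$ with probability at least $1/2$. It follows that $N_i$ is a sum of independent Bernoulli variables with $\mathbb EN_i\ge mG/(8\ell)$. For such a sum,
$$\mathbb E\frac1{1+N_i}=\int_0^1\mathbb E\,x^{N_i}\,dx\le\int_0^1e^{-(1-x)\mathbb EN_i}\,dx\le\frac1{\mathbb EN_i}.$$

Given $N_i$, the number of stops at $i$ is binomial with success probability $q_i=\Phi(y_i-t)\le1/(2G)$. Hence, including the case $N_i=0$,
$$\mathbb E(\hat q_i-q_i)^2\le\mathbb E\frac{2q_i}{1+N_i}\le\frac{8\ell}{mG^2}.$$
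The bound on $\Phi'$ gives $\mathbb E(\hat y_i-y_i)^2\lesssim\ell/(mt^2)$, and so
$$\mathbb E\|(\hat y-y)_{J_0^c}\|^2\lesssim\ell^2/(mt^2).$$

For any $x$, a set of at most $\gamma^2\ell/8$ entries of $Ux$ has $\ell_1$ norm at most $\gamma\sqrt\ell\|x\|/2$, by the Cauchy–Schwarz inequality. By (4.1), the remaining entries have Euclidean norm at least $\gamma\|x\|/\sqrt8$. Let $\hat J$ be the set selected in step 4. Since $(\mu,J_0)$ is feasible in that step,
$$\frac{\gamma}{\sqrt8}\|\hat\mu-\mu\|\le\big\|(U\hat\mu-U\mu)_{(\hat J\cup J_0)^c}\big\|\le2\|(\hat y-y)_{J_0^c}\| .$$
Squaring, taking expectations and dividing by $n$ proves the lemma. ∎

### A.3 Proof of Lemma 5.1

Say that a point $x$ of the sphere *fails* if $\|\psi(P(x))-x\|>1/4$, and let $\delta$ be the probability that $\xi$ fails. A ball of radius $1/2$ that meets the sphere at $x_0$ meets it only within the cap $\{x:\langle x,x_0\rangle\ge1/2\}$. Such a ball therefore has probability at most $e^{-\ell/8}\le D^{-5}$.

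This settles the case where $P$ is constant on the sphere. Otherwise its spherical gradient is nonzero almost everywhere, so the law $Q$ of $P(\xi)$ has a density $q$.

**Values of low density.** Let $Y$ consist of six quantiles of $Q$, of orders $1/7,\dots,6/7$, and put
$$T=\{y\in[-2,2]:\ q(y)\operatorname{dist}(y,Y)\le D^{-3}\}.$$
The points within $\tau$ of $Y$ lie in at most 18 bins, on each of which $\psi$ is constant. Their $Q$-measure is thus at most $\delta+18D^{-5}$. Integrating the bound on $q$ over the rest of $T$ gives
$$Q(T)\le\delta+18D^{-5}+12D^{-3}\log(4/\tau)=\delta+O(D^{-2}). \tag{A.4}$$

**A random great circle.** Let $\Gamma(t)$, $t\in\mathbb R/2\pi\mathbb Z$, be the great circle through two independent uniform points, started at the first. Each $\Gamma(t)$ is uniform. The function $f=P\circ\Gamma$ is a trigonometric polynomial of degree at most $D$.

The range $I$ of $f$ is an interval containing two independent samples from $Q$, so $\mathbb EQ(I)\ge1/3$. Hence $Q(I)>1/7$ with probability at least $1/6$. On that event $I$ meets $Y$.

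Let $E$ be the set of $y$ for which $\psi(y)$ is within $1/4$ of the circle. If $y\in E$, then one of 26 equally spaced points of the circle is within $1/2$ of $\psi(y)$. Therefore
$$\mathbb EQ(E)\le26D^{-5}. \tag{A.5}$$

**The steepest arc.** Suppose that $Q(I)>1/7$. Put $V=\max|f'|>0$, so that $I$ has length at most $\pi V$. Bernstein's inequality gives $|f''|\le DV$. There is thus an arc $J$ of length $1/D$ on which $|f'|\ge V/2$, and $f$ is injective on $J$.

Let $J'$ be the set of $t\in J$ such that $\Gamma(t)$ does not fail and $f(t)\notin T$. For $t\in J'$ we have $f(t)\in E$. Because $I$ meets $Y$, we also have $q(f(t))\ge D^{-3}/(\pi V)$. A change of variables yields
$$Q(E)\ge\int_{J'}q(f(t))\,|f'(t)|\,dt\ge\frac{|J'|}{2\pi D^3},$$
where $|\cdot|$ denotes Lebesgue measure. Consequently, on the event $Q(I)>1/7$,
$$\frac1D\le\big|\{t:\Gamma(t)\text{ fails}\}\big|+\big|\{t:f(t)\in T\}\big|+2\pi D^3Q(E).$$
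Taking expectations and using (A.4) and (A.5), we obtain
$$\frac1{6D}\le4\pi\delta+O(D^{-2}).$$
Since $24\pi<100$, this gives $\delta\ge1/(100D)$ for large $D$. ∎
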